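\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\Gap}{\mathrm{Gap}}
\allowdisplaybreaks

\title{\huge Token-Level Extrapolation Accelerates Preference Optimization Exponentially, with a Tight Horizon-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extrapolating between checkpoints is a cheap way to speed up the alignment of large language models (LLMs). Its existing analysis extrapolates the probabilities of whole responses and gains a constant factor. Practice extrapolates weights or next-token logits, which renormalizes at every token and has different dynamics. This paper determines how much token-level extrapolation can gain. Suppose the reference policy reaches reward $\tau$ with probability at least $1/C$. In the worst case, iterative Direct Preference Optimization (DPO) with parameter $\beta$ needs order $(\beta/\epsilon)\log C$ rounds to come within $\epsilon$ of $\tau$. We show that token-level extrapolation with a doubling coefficient needs only $O\big(\log(C\beta/\epsilon)\log^2(\beta/\epsilon)\big)$ rounds. The bound does not depend on the response length, the vocabulary or any reward gap, and it tolerates uniform errors of nearly $\epsilon$ in the learned reward. We then show that the squared logarithm is necessary: when $\log C\le\beta/\epsilon\le C$, every predetermined schedule of extrapolation coefficients needs $\Omega\big(\log C\log^2(\beta/\epsilon)\big)$ rounds, even with exact DPO. The optimal rate in this range is therefore $\beta\exp\big(-\Theta(\sqrt{T/\log C})\big)$. The same law holds for the natural policy gradient method in finite-horizon Markov decision processes.
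\end{abstract}

\section{Introduction}

Large Language Models (LLMs) are commonly aligned by reinforcement learning from human feedback (RLHF) \citep{christiano2017,ouyang2022}. A popular recipe is iterative Direct Preference Optimization (DPO) \citep{rafailov2023,xu2023}, in which each trained model becomes the reference policy of the next round. Every round requires new comparisons and a training run, so it is important to keep the number of rounds small.

\citet{he2024} interpreted this recipe as a proximal point method and added an extrapolation step after each round. Their Accelerated Preference Optimization (APO) has optimization error $\tilde O((1-\alpha)\beta/T)$ after $T$ rounds, where $\alpha<1$ is the extrapolation coefficient and $\beta$ is the DPO parameter. This gains a constant factor over iterative DPO. The step they analyze acts on the probabilities of complete responses, and normalizing it takes a sum over exponentially many responses. Their experiments extrapolate the weights instead, as do related methods \citep{zheng2024,wang2026linear}. When the logits are linear in the weights, this is exactly extrapolation of the next-token logits. The two steps agree for responses of one token, but not for longer ones. This leaves a basic question open:
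\begin{center}
How much can extrapolating next-token logits accelerate RLHF?
\end{center}
We show that the gain is exponential, and we determine its order. We study Token-level Extrapolated Preference Optimization (TEPO), which follows each DPO round by a step further along the change that the round made to the logits. The benchmark is the highest reward that the reference policy reaches with probability at least $1/C$. Our contributions are as follows:

\begin{itemize}[leftmargin=*]
\item With a doubling coefficient, TEPO comes within $\epsilon$ of the benchmark in $O\big(\log(C\beta/\epsilon)\log^2(\beta/\epsilon)\big)$ rounds (Theorem~\ref{thm:upper}). Iterative DPO, and APO with a fixed $\alpha<1$, need order $(\beta/\epsilon)\log C$ rounds. Our bound is \emph{horizon-free}: it does not depend on the length of the responses. It needs no minimal sub-optimality gap.
\item When $\log C\le\beta/\epsilon\le C$, no predetermined schedule of coefficients improves this bound by more than a constant factor (Theorem~\ref{thm:lower}). In addition, at the accuracy of DPO that our upper bound tolerates, every token-level rule needs nearly $\log C$ rounds (Theorem~\ref{thm:any}). This includes Nesterov's momentum on the logits with arbitrary adaptive coefficients.
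\item The same analysis applies to the natural policy gradient (NPG) method in general finite-horizon Markov decision processes (MDPs). Known bounds of order $\log(1/\epsilon)$ carry a factor of the horizon $H$ \citep{xiao2022,johnson2023,barua2026a}. We replace $H\log(1/\epsilon)$ by $K\log^2(1/\epsilon)$, where $K$ measures the KL divergence of an optimal policy from the initial one, and we prove that this is tight for $\log K\le\log(1/\epsilon)\le K$ (Theorem~\ref{thm:npg}).
\end{itemize}

\paragraph{Notation.} Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

\section{Preliminaries}

Given a prompt $x$, preferences between responses follow the Bradley--Terry model \citep{bradley1952} with a latent reward $r^*$:
\[
\mathbb P(y_1\succ y_2|x)=\sigma\big(r^*(x,y_1)-r^*(x,y_2)\big),\qquad \sigma(z)=1/(1+e^{-z}).
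\]
For a reference policy $\pi$ and a dataset $\mathcal D$ of prompts with preferred and dispreferred responses $(x,y^w,y^l)$, DPO minimizes
\begin{align}
\mathcal L(\hat\pi;\pi,\mathcal D)=-\EE_{\mathcal D}\bigg[\log\sigma\bigg(\beta\log\frac{\hat\pi(y^w|x)}{\pi(y^w|x)}-\beta\log\frac{\hat\pi(y^l|x)}{\pi(y^l|x)}\bigg)\bigg].\label{eq:dpo}
\end{align}
For any sampling distribution with full support, the population minimizer is $\hat\pi(y|x)\propto\pi(y|x)e^{r^*(x,y)/\beta}$ \citep{rafailov2023}. We call this update \emph{exact DPO}. Our guarantees hold for each prompt separately, with parameters that do not depend on the prompt. They can thus be averaged over any prompt distribution, and we drop $x$ from the notation.

Responses are sequences of at most $H$ tokens. We view them as the leaves of a finite tree whose nodes are prefixes. The root is $\varnothing$, and the children of $s$ are the prefixes $sa$. A policy is given by next-token distributions $\pi(\cdot|s)$ with full support on the children of $s$. We write $\EE_\pi[\,\cdot\,|s]$ for the expectation over completions of $s$.

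For a base model $\pref$ and $C\ge1$, the benchmark and the sub-optimality gap are
\[
\tau_C=\max\big\{\tau:\ \pref(r^*(y)\ge\tau)\ge1/C\big\},\qquad \Gap_C(\pi)=\tau_C-\EE_{y\sim\pi}[r^*(y)].
\]
If an optimal response $y^*$ has $\pref(y^*)\ge1/C$, then $\tau_C$ is the maximal reward and $\Gap_C$ is the gap studied by \citet{he2024}. In general the good responses only need \emph{total} probability $1/C$. So $\log C$ can be small even when every single response has probability $e^{-\Omega(H)}$.

\section{Token-Level Extrapolated Preference Optimization}

In this section, we contrast the two kinds of extrapolation and then state the algorithm.

\subsection{Sequence-Level and Token-Level Extrapolation}

Let $\hat\pi$ be the result of DPO with reference $\pi$, and let $\alpha\ge0$. Sequence-level extrapolation forms the policy proportional to $\hat\pi(y)^{1+\alpha}\pi(y)^{-\alpha}$. For exact DPO this simply replaces $\beta$ by $\beta/(1+\alpha)$. If it could be computed, a single round with a huge $\alpha$ would solve the problem. Token-level extrapolation forms
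\begin{align}
\pi'(a|s)=\frac{\hat\pi(a|s)^{1+\alpha}\,\pi(a|s)^{-\alpha}}{Z(s)},\qquad Z(s)=\sum_{a}\hat\pi(a|s)^{1+\alpha}\,\pi(a|s)^{-\alpha},\label{eq:tok}
\end{align}
which only needs a sum over the vocabulary. The probability of a complete response is then
\[
\pi'(y)=\hat\pi(y)^{1+\alpha}\,\pi(y)^{-\alpha}\prod_{s\text{ proper prefix of }y}\frac1{Z(s)}.
\]
Jensen's inequality gives $Z(s)\ge1$, so a response pays a penalty at every token. Even the optimal response can lose probability. Both our upper and our lower bound come from measuring the total of these penalties.

\subsection{Token-Level Extrapolated Preference Optimization}

\begin{algorithm}[t]
\caption{TEPO (Token-level Extrapolated Preference Optimization)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} base model $\pref$, DPO parameter $\beta$, coefficients $\alpha_0,\dots,\alpha_{T-1}\ge0$
\STATE Set $\pi_0=\pref$
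\FOR{$t=0,\dots,T$}
\STATE Collect comparisons $\mathcal D_t$, and obtain $\hat\pi_{t+1}$ by minimizing $\mathcal L(\,\cdot\,;\pi_t,\mathcal D_t)$
\STATE If $t<T$, set $\pi_{t+1}(a|s)\propto\hat\pi_{t+1}(a|s)^{1+\alpha_t}\,\pi_t(a|s)^{-\alpha_t}$ at every prefix $s$
\ENDFOR
\STATE \textbf{output:} $\hat\pi_{T+1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} alternates DPO, at a fixed $\beta$, with the step \eqref{eq:tok}. Taking $\alpha_t=0$ recovers iterative DPO. If the logits are linear in the weights $\theta$, line 5 is
\[
\theta_{t+1}=\hat\theta_{t+1}+\alpha_t(\hat\theta_{t+1}-\theta_t).
\]
For a general network, the logits of $\pi_t$ are a linear combination of those of $\pref,\hat\pi_1,\dots,\hat\pi_t$. In neither case does the step use labels, rollouts or training.

APO extrapolates along Nesterov's direction $\hat\theta_{t+1}-\hat\theta_t$. The direction $\hat\theta_{t+1}-\theta_t$ used here appears in an ablation of \citet{he2024}, who note that their theory does not cover it.

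\section{Theoretical Analysis}

In this section, we determine the round complexity of Algorithm~\ref{alg}. Define the implicit reward and its soft value by
\[
r_t(y)=\beta\log\frac{\hat\pi_{t+1}(y)}{\pi_t(y)}+c_t,\qquad v_t(s)=\beta\log\EE_{\pi_t}\big[e^{r_t(y)/\beta}\,\big|\,s\big],
\]
where $c_t$ is an arbitrary constant. The first theorem describes the dynamics.

\begin{theorem}\label{thm:dyn}
For every $t<T$ and every prefix $s$, Algorithm~\ref{alg} satisfies
\[
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\Big(\frac{1+\alpha_t}{\beta}\,v_t(sa)\Big),\qquad
\beta\log\EE_{\pi_{t+1}}\big[e^{r_t(y)/\beta}\,\big|\,s\big]\ge v_t(s).
\]
\end{theorem}

Thus extrapolation enlarges the step size at each token, while the values are still computed at the old temperature $\beta$. We allow DPO to be inexact in the following sense.

\begin{assumption}[Accuracy]\label{ass}
For each $t\le T$, the constant $c_t$ can be chosen so that $|r_t(y)-r^*(y)|\le\delta$ for all responses $y$.
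\end{assumption}

Exact DPO has $\delta=0$. Otherwise $\delta$ collects the statistical, optimization and approximation errors, which may be adversarial and may change from round to round.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $C\ge1$ and let $J\ge1$ be an integer. Set
\begin{align}
B=3(\log C+4J),\qquad n=\lceil45BJ\rceil,\qquad T=nJ,\label{eq:par}
\end{align}
and $\alpha_t=2^{\lfloor t/n\rfloor}-1$. Under Assumption~\ref{ass}, for every response tree, base model and reward,
\[
\Gap_C(\hat\pi_{T+1})\le\beta\,2^{-J}+2(T+1)\delta.
\]
\end{theorem}

\begin{remark}\label{rem:upper}
For $\epsilon\le\beta/2$, take $J=\lceil\log_2(2\beta/\epsilon)\rceil$. If $\delta\le\epsilon/(4T+4)$, the gap is at most $\epsilon$ after
\[
T=O\big(\log(C\beta/\epsilon)\log^2(\beta/\epsilon)\big)
\]
rounds. For comparison, consider two responses whose rewards differ by $2\epsilon$, where the better one has base probability $1/C$. Each exact round of APO with a fixed $\alpha\in[0,1)$ raises its log-odds by at most $2\epsilon/((1-\alpha)\beta)$. So APO needs $(1-\alpha)\beta\log(C-1)/(2\epsilon)$ rounds, and iterative DPO is the case $\alpha=0$.
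\end{remark}

\begin{remark}
The usual analysis of mirror descent bounds the penalty $\log Z(s)$ by the improvement of the value at $s$. Summing along a response then costs a factor $H$. We instead charge the penalty to the KL divergence that remains to be covered, weighted by the current sub-optimality of the prefix or token where that divergence sits (Lemma~\ref{lem:step}). Each doubling of the step size then inflates the remaining divergence by a factor $1+O(B/n)$. Keeping the product of $J$ such factors bounded requires $n$ of order $BJ$, which explains the squared logarithm.
\end{remark}

The next theorem shows that this inflation really occurs, whatever the schedule.

\begin{theorem}[Lower bound for all schedules]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon<R\le\beta$, and suppose that
\[
\max\{1/c_0,\ \log C\}\le R/\epsilon\le C,\qquad T+1\le c_0\log C\cdot\log^2(R/\epsilon).
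\]
For every choice of $\alpha_0,\dots,\alpha_{T-1}\ge0$ there is an instance on which Algorithm~\ref{alg} with exact DPO has $\Gap_C(\hat\pi_{T+1})>\epsilon$. The instance has at most three tokens at each prefix, rewards in $[-R,0]$, length $H=O(\log C\log^4(R/\epsilon))$, and a unique optimal response $y^*$, with $\pref(y^*)\ge1/C$.
\end{theorem}

\begin{remark}
Take $R=\beta$. For large $\beta/\epsilon$ with $\log C\le\beta/\epsilon\le C$, the best predetermined schedule needs
\[
\Theta\big(\log C\cdot\log^2(\beta/\epsilon)\big)
\]
rounds. Equivalently, the optimal gap in this range is $\beta\exp\big(-\Theta(\sqrt{T/\log C})\big)$. In particular, no schedule achieves the linear rate $\exp(-\Omega(T/\log C))$ uniformly over response lengths.
\end{remark}

Finally, we consider other ways of combining checkpoints. A \emph{token-level rule} builds $\pi_t(\cdot|s)$ from the next-token distributions that $\pref,\hat\pi_1,\dots,\hat\pi_t$ have at $s$ and at the prefixes of $s$. It builds the final output in the same way from all $T+1$ checkpoints. We only require that it return the uniform distribution when all of these inputs are uniform. This covers every linear combination of logits and every mixture of probabilities, with coefficients chosen adaptively.

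\begin{theorem}[Lower bound for all token-level rules]\label{thm:any}
Let $0<\delta\le\epsilon\le\beta/2$ and $C=2^H$. Suppose that
\[
T+1<\frac{\log_2C}{\lceil\log_2(9\epsilon/\delta)\rceil}.
\]
There is an instance such that, for every token-level rule, some DPO outputs satisfying Assumption~\ref{ass} force the final policy to have $\Gap_C\ge\epsilon$.
\end{theorem}

\begin{remark}
At the accuracy $\delta$ of Remark~\ref{rem:upper}, every token-level rule needs $\Omega\big(\log C/\log\log(C\beta/\epsilon)\big)$ rounds. So the dependence of Theorem~\ref{thm:upper} on $C$ is nearly optimal among all such rules.
\end{remark}

\section{Conclusions and Future Work}

We analyzed extrapolation in the form that autoregressive models can carry out. It reduces the number of DPO rounds from order $(\beta/\epsilon)\log C$ to order $\log C\log^2(\beta/\epsilon)$ when $\beta/\epsilon\le C$, independently of the response length. A matching lower bound holds for all predetermined schedules when, in addition, $\beta/\epsilon\ge\log C$. It remains open whether a method with longer memory, such as Nesterov's, can remove one factor of $\log(\beta/\epsilon)$.

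\noindent\textbf{Limitation.} Our results concern the number of rounds. Assumption~\ref{ass} asks for uniform accuracy, which is stronger than mean-square accuracy on the sampled responses, and we prove no guarantee under the weaker condition. The schedule uses $C$, its constants are not optimized, and we report no experiments. Weight extrapolation equals logit extrapolation only when the logits are linear in the weights.

\appendix

\section{Related Work}

\subsection{Preference Optimization and Checkpoint Extrapolation}

The closest work is \citet{he2024}. Besides the $\tilde O((1-\alpha)\beta/T)$ rate, they prove linear convergence with an exponent proportional to a minimal reward gap. Both results concern sequence-level extrapolation. \citet{kim2026} prove linear convergence of on-policy DPO to a fixed KL-regularized target for linear softmax policies. \citet{wang2026momentum} analyze momentum for regularized NPG with whole responses as actions.

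Extrapolation of weights or logits has been studied empirically for preference optimization \citep{zheng2024} and for verifiable rewards \citep{wang2026linear,wei2026}. Combining logits at decoding time is also the basis of \citet{liu2024}. Theorem~\ref{thm:dyn} is a direct consequence of known ideas. \citet{rafailov2024} identify the token-level log-ratios of DPO with soft advantages, and \citet{frans2025} observe that extrapolating such a ratio is a policy improvement step. Methods that filter rollouts by reward and retrain \citep{dong2023} are not token-level rules, and our lower bounds do not apply to them.

\subsection{Convergence of Natural Policy Gradient}

NPG \citep{kakade2001} with a constant step size converges at rate $O(1/T)$, with constants polynomial in the horizon \citep{agarwal2021}. \citet{barua2026b} give a matching lower bound for constant steps and uniform initialization. Increasing step sizes give linear convergence, with an iteration count at least proportional to the horizon in the known bounds \citep{xiao2022,johnson2023,nanda2026,barua2026a}. Our doubling schedule belongs to this family, but it doubles on a time scale set by the coverage.

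\citet{johnson2023} prove a lower bound for all step sizes, using a chain along which improvement travels one state per iteration and an initial policy chosen to make this happen. Lemma~\ref{lem:trap} uses the same mechanism. The new part of our lower bound is that the iterates themselves build such a chain from an initial policy with good coverage. For language models, \citet{suk2025} derive step-size thresholds for policy gradient that depend on the response length, and \citet{mousavi2026} study the limits that the base model imposes on it.

\section{Natural Policy Gradient in General MDPs}\label{app:npg}

Consider a finite MDP with a finite horizon, where the time step is part of the state and all value functions take values in $[0,1]$. Transitions may be random. From a policy $\pi_0$ with full support, NPG with step sizes $\gamma_t>0$ iterates
\[
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\gamma_tQ^{\pi_t}(s,a)\big).
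\]
We say that $\pi_0$ is \emph{$K$-close} if some policy $\pi^*$, optimal at every state, satisfies
\[
\EE_{\pi^*}\Big[\sum_{h\ge0}\KL\big(\pi^*(\cdot|s_h)\,\|\,\pi_0(\cdot|s_h)\big)\,\Big|\,s_0=s\Big]\le K
\]
for every state $s$ that $\pi^*$ can reach from the initial state $\varnothing$.

\begin{theorem}\label{thm:npg}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\pi_0$ be $K$-close, and define $B,n,T$ by \eqref{eq:par} with $\log C=K$. The step sizes $\gamma_t=(B/n)2^{\lfloor t/n\rfloor}$ give $V^*(\varnothing)-V^{\pi_T}(\varnothing)\le2^{1-J}$.
\item Let $\max\{1/c_0,K\}\le1/\epsilon\le e^K$ and $T+1\le c_0K\log^2(1/\epsilon)$. For all step sizes $\gamma_0,\dots,\gamma_{T-1}>0$, there are a deterministic MDP and a $K$-close $\pi_0$ with $V^*(\varnothing)-V^{\pi_T}(\varnothing)>\epsilon/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) gives $O\big((K+\log(1/\epsilon))\log^2(1/\epsilon)\big)$ iterations. It improves on horizon-dependent bounds when the initial policy is informative, so that $K$ is much smaller than $H$.
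\end{remark}

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:dyn}}

\begin{proof}
By the definition of $r_t$, we have $\hat\pi_{t+1}(y)=\pi_t(y)e^{(r_t(y)-v_t(\varnothing))/\beta}$. Sum this over the completions of $sa$, sum it over the completions of $s$, and divide. This gives
\begin{align}
\hat\pi_{t+1}(a|s)=\pi_t(a|s)\,e^{(v_t(sa)-v_t(s))/\beta},\label{eq:soft}
\end{align}
and the first claim follows. The update reweights $\pi_t(\cdot|s)$ by an increasing function of $v_t(sa)$. Hence
\[
\sum_a\pi_{t+1}(a|s)e^{v_t(sa)/\beta}\ge\sum_a\pi_t(a|s)e^{v_t(sa)/\beta}=e^{v_t(s)/\beta}.
\]
The second claim holds with equality at the leaves, and this inequality extends it to all prefixes by induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We derive the theorem from a lemma about exponential weights, which will also give Theorem~\ref{thm:npg}(i). Consider a finite acyclic decision process, in which an action $a$ at a nonterminal state $s$ leads to a possibly random state $s'$. Fix an initial state $\varnothing$ and a comparator policy $q$, and keep only the states that $q$ can reach. Let $B,n,T$ be as in \eqref{eq:par}, and let $\eta_t=2^{\lfloor t/n\rfloor}$. Losses $\ell_t(s,a)\ge0$ are given for all actions and all $0\le t\le T$. From a policy $p_0$ with full support, define
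\begin{align*}
p_{t+1}(a|s)&\propto p_t(a|s)e^{-\eta_t\ell_t(s,a)},& k_t(s)&=\KL\big(q(\cdot|s)\,\|\,p_t(\cdot|s)\big),\\
u_t(s)&=\sum_ap_t(a|s)\ell_t(s,a),& m_t(s)&=-\frac1{\eta_t}\log\sum_ap_t(a|s)e^{-\eta_t\ell_t(s,a)}.
\end{align*}
At terminal states we set $k_t=u_t=m_t=0$.

\begin{lemma}\label{lem:core}
Suppose the following conditions hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\ell_{t+1}(s,a)\le\ell_t(s,a)$ for all $t,s,a$.
\item $\ell_t(s,a)\le\EE[u_t(s')|s,a]$ whenever $q(a|s)>0$.
\item There is a function $L\ge0$ with $L(\varnothing)\le\log C$ such that, at every nonterminal $s$,
\[
\EE_q\Big[\sum_{h\ge0}k_0(s_h)\,\Big|\,s_0=s\Big]\le L(s),\qquad \EE_q\big[e^{L(s')}\,\big|\,s\big]\le e^{L(s)}.
\]
\item Either $\ell_t(s,a)\le\EE[m_t(s')|s,a]$ whenever $t<n$ and $q(a|s)>0$, or $\ell_0\le B/n$ everywhere.
\end{enumerate}
Then $u_T(\varnothing)\le(2B/n)\,2^{-J}$.
\end{lemma}

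\begin{proof}[Proof of Theorem \ref{thm:upper}]
By rescaling, assume $\beta=1$. Then $\eta_t=1+\alpha_t$. Let $G=\{y:r^*(y)\ge\tau_C\}$, $q=\pref(\cdot|G)$ and $p_0=\pref$. Define
\[
z_t=\tau_C-(2t+1)\delta,\qquad d_t(s)=\big(z_t-v_t(s)\big)_+,\qquad \ell_t(s,a)=d_t(sa).
\]
We check the conditions of Lemma~\ref{lem:core}.

Theorem~\ref{thm:dyn} and Assumption~\ref{ass} give $v_{t+1}\ge v_t-2\delta$, which proves (a).

For (c), take $L(s)=-\log\pref(G|s)$. The first inequality is an equality by the chain rule for KL. The second follows from $q(a|s)=\pref(a|s)e^{L(s)-L(sa)}$, valid for the tokens $a$ with $\pref(G|sa)>0$.

For (b) and (d), we compare $\pi_t$ with $p_t$. Since $v_i(sa)-z_i=-\ell_i(s,a)+(v_i(sa)-z_i)_+$, Theorem~\ref{thm:dyn} gives
\[
\pi_t(a|s)\propto p_t(a|s)\exp\Big(\sum_{i<t}\eta_i\big(v_i(sa)-z_i\big)_+\Big).
\]
The last factor is at least $1$. It equals $1$ if $\ell_t(s,a)>0$, because then $\ell_i(s,a)>0$ for all $i<t$ by (a). So $\pi_t(a|s)\le p_t(a|s)$ whenever $\ell_t(s,a)>0$. Using the concavity of $\min\{1,\cdot\}$, we get for every nonterminal $s$
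\[
e^{-d_t(s)}=\min\Big\{1,\sum_a\pi_t(a|s)e^{v_t(sa)-z_t}\Big\}\ge\sum_a\pi_t(a|s)e^{-\ell_t(s,a)}\ge\sum_ap_t(a|s)e^{-\ell_t(s,a)}.
\]
By Jensen's inequality, $d_t(s)\le u_t(s)$. For $t<n$ we have $\eta_t=1$, and the display says $d_t(s)\le m_t(s)$. The leaves that $q$ reaches lie in $G$, where $d_t=0$. This proves (b) and the first alternative in (d).

Lemma~\ref{lem:core} now gives $v_T(\varnothing)\ge z_T-u_T(\varnothing)\ge z_T-2^{-J}$. Finally,
\[
\EE_{\hat\pi_{T+1}}[r^*]\ge\EE_{\hat\pi_{T+1}}[r_T]-\delta=v_T(\varnothing)+\KL(\hat\pi_{T+1}\|\pi_T)-\delta\ge\tau_C-2^{-J}-2(T+1)\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By rescaling, assume $\beta=1$, so that $R\le1$. Put $M=T+1$, $\eta_t=1+\alpha_t$ for $t<T$, $\eta_T=1$ and $\pi_M=\hat\pi_{T+1}$. By Theorem~\ref{thm:dyn} and \eqref{eq:soft}, all $M$ steps have the form
\[
\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\eta_tv_t(sa)},\qquad v_t(s)=\log\EE_{\pi_t}[e^{r^*}|s].
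\]
Let $\Lambda_t=\sum_{i<t}\eta_i$ for $0\le t\le M$.

Our instances are \emph{chains}. A chain has a path from the root to a leaf $y^*$ of reward $0$. Each internal node of the path has one or two further children, which are leaves called \emph{decoys}. A decoy of \emph{cost} $w>0$ has reward $-w$. The \emph{price} of a chain is $-\log\pref(y^*)$, and its \emph{gap} is $-\EE_{\pi_M}[r^*]$. We build chains by prepending nodes above the root, which does not change the dynamics below. For a chain, let
\[
A_t=-\sum_{i<t}\eta_i\,v_i(\text{root})\ \ge0.
\]
This is the log-advantage that the chain has conceded by time $t$ to a competitor of reward $0$. We call the chain \emph{$(z,E)$-slow} if
\[
A_t\ge\min\{z\Lambda_t-1,\ E\}\qquad\text{for all }0\le t\le M.
\]
Such a chain is \emph{aligned} if, in addition, $z\Lambda_M>7E$ and some $t$ satisfies $E\le z\Lambda_t\le6E$.

The plan is to increase $E$ at almost no price, by feeding the normalization penalties back into $A_t$, until $E$ is large enough to pay for a trap. In the following lemmas, $0<z\le1/3$.

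\begin{lemma}[Start]\label{lem:start}
For $K\ge4$, there is a $(z,K/2-1)$-slow chain with one internal node, one decoy of cost $3z$, and price at most $K/2+1$.
\end{lemma}

\begin{lemma}[Alignment]\label{lem:align}
Given a $(z,E)$-slow chain with $E>0$, one can prepend at most two nodes, at an added price of at most $4$, so that one of the following holds. Either the gap is at least $z/42$, or the chain is $(z',E')$-slow and aligned with $z/3\le z'\le z$ and $E'\ge E$.
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amp}
Let a chain be $(z,E)$-slow and aligned, with $E\ge\max\{12,4Mz\}$. Let $\nu$ be the number of times $t$ with $E\le z\Lambda_t\le7E$. One can prepend at most $E$ nodes, at an added price of at most $1$, to get a chain that is
\[
\big(z/126,\ E-2+\kappa\min\{E,E^2/\nu\}\big)\text{-slow},
\]
where $\kappa\in(0,1)$ is an absolute constant.
\end{lemma}

\begin{lemma}[Trap]\label{lem:trap}
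Let a chain be $(z,E)$-slow and aligned, with $E\ge E^*:=3(M+1)\log(4M+4)$. One can prepend $M+1$ nodes, at an added price of at most $1$, so that the gap is at least $z/56$.
\end{lemma}

In the last three lemmas, all new decoys have cost at most $z$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $K=\log C$ and $J=\log(R/\epsilon)$. The hypotheses say that $\log K\le J\le K$ and $M\le c_0KJ^2$. Taking $c_0$ small makes $J$ larger than any given constant.

Start from Lemma~\ref{lem:start} with $z=z_0:=Re^{-J/2}=\epsilon e^{J/2}$, and run up to $I=\lfloor J/20\rfloor$ stages. Stage $i$ first applies Lemma~\ref{lem:align}, and stops if the first alternative occurs. Otherwise the chain is aligned, with parameters that we call $(z_i,E_i)$. If $E_i\ge E^*$, the stage applies Lemma~\ref{lem:trap} and stops. If not, it applies Lemma~\ref{lem:amp}, with a count that we call $\nu_i$.

\emph{Bookkeeping.} Each stage divides $z$ by at most $378<e^6$, lowers $E$ by at most $2$, and adds at most $5$ to the price. So throughout the construction,
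\[
z\ge z_0e^{-6I}\ge\epsilon e^{J/5}>56\epsilon,\qquad E\ge K/2-1-2I\ge K/4,\qquad \text{price}\le K/2+1+5I\le K.
\]
Also $4Mz\le4c_0KJ^2e^{-J/2}\le K/4$, so Lemma~\ref{lem:amp} is applicable. All costs are at most $3z_0\le R$. Since $E^*=O(KJ^3)$, the length is $O(IE^*)=O(KJ^4)$. If the construction stops, the gap exceeds $\epsilon$ and the theorem follows.

\emph{The construction stops.} Suppose that it does not, so that $E_i<E^*$ for all $i\le I$. The sets of times counted by the $\nu_i$ are disjoint, because
\[
E_{i+1}/z_{i+1}\ge126(E_i-2)/z_i>7E_i/z_i.
\]
Hence $\sum_i\nu_i\le M$, and at least $I/2$ stages have $\nu_i\le\bar\nu:=2M/I$. Call these stages good.

Put $F_i=E_i-2(I-i)$. Then $F_1\ge K/4$, $F_i<E^*$, and
\[
F_{i+1}\ge F_i+\kappa\min\{F_i,F_i^2/\nu_i\}.
\]
For any $F>0$, at most $1+\kappa^{-1}(1+\bar\nu/F)$ good stages can therefore have $F_i\in[F,2F)$. Sum this over the values $F=2^jK/4<E^*$ with $j\ge0$. The number of good stages is at most
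\[
O\big(\log(2+E^*/K)+\bar\nu/K\big)=O(\log J+c_0J).
\]
For small $c_0$ this is less than $I/2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}

\begin{proof}
Take the complete binary tree of depth $H$ and the uniform base model. One leaf $y^*$ has reward $2\epsilon$, and all others have reward $0$. Let $b=\lceil\log_2(9\epsilon/\delta)\rceil$. For $0\le t\le T+1$, let $s_t$ be the ancestor of $y^*$ that lies $tb$ levels above it. Since $(T+1)b<H$, none of these is the root.

We show by induction that $\pref,\hat\pi_1,\dots,\hat\pi_t$ are uniform at all internal nodes outside the subtree of $s_t$. This is clear for $t=0$. If it holds for $t$, then $\pi_t$ is also uniform at these nodes, so
\[
\rho:=\pi_t(y^*|s_{t+1})\le2^{-b}\le\delta/(9\epsilon).
\]
Let $r_t=r^*$, except that $r_t=-\delta_t$ on the leaves below $s_{t+1}$ other than $y^*$. Choose $\delta_t\in[0,\delta]$ so that
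\[
\rho\,e^{2\epsilon/\beta}+(1-\rho)e^{-\delta_t/\beta}=1.
\]
This is possible by continuity. The left side is at least $1$ at $\delta_t=0$, and at $\delta_t=\delta$ it is at most $1+4\rho\epsilon/\beta-(1-\rho)\delta/(2\beta)\le1$.

Let $\hat\pi_{t+1}\propto\pi_te^{r_t/\beta}$, which satisfies Assumption~\ref{ass}. Then $v_t$ vanishes at $s_{t+1}$ and at every node outside its subtree. By \eqref{eq:soft}, $\hat\pi_{t+1}$ is uniform at all internal nodes outside that subtree, which completes the induction.

The final policy is thus uniform at the root. It outputs $y^*$ with probability at most $1/2$, and its gap is at least $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:npg}}

\begin{proof}
For (i), apply Lemma~\ref{lem:core} with $q=\pi^*$, $p_t=\pi_t$, $L\equiv K$ and
\[
\ell_t(s,a)=\frac Bn\big(V^*(s)-Q^{\pi_t}(s,a)\big)\in[0,B/n],\qquad u_t(s)=\frac Bn\big(V^*(s)-V^{\pi_t}(s)\big).
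\]
Condition (a) is policy improvement, which follows by backward induction as in Theorem~\ref{thm:dyn}. Condition (b) holds with equality, because $V^*(s)=Q^*(s,a)$ when $\pi^*(a|s)>0$. Condition (c) is $K$-closeness, and the second alternative in (d) holds. The lemma gives the claim.

For (ii), take a large $\beta\ge\max\{1,\max_t1/\gamma_t\}$. Apply Theorem~\ref{thm:lower} with $R=1$, $C=e^K$ and $\alpha_t=\beta\gamma_t-1$. The resulting chain is a deterministic MDP with a $K$-close initial policy, once we add $1$ to all rewards. Its length is at most a number $H$ that does not depend on $\beta$.

Let $\pi_t$ be the iterates of Algorithm~\ref{alg} and $\tilde\pi_t$ those of NPG. Put $D_t=\max_{s,a}|\log\pi_t(a|s)-\log\tilde\pi_t(a|s)|$. The two distributions over completions of any prefix differ by at most $HD_t$ in total variation. By Hoeffding's lemma, $0\le v_t(s)-\EE_{\pi_t}[r^*|s]\le1/(8\beta)$. Therefore
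\[
D_0=0,\qquad D_{t+1}\le2D_t+2\gamma_t\big(HD_t+1/(8\beta)\big),
\]
and $HD_T\le\epsilon/2$ for large $\beta$. An exact DPO step never lowers the expected reward, so $\pi_T$ has gap more than $\epsilon$. Hence $\tilde\pi_T$ has gap more than $\epsilon/2$.
\end{proof}

\section{Proof of Lemmas in Appendix \ref{app:main}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:core}}

We use the notation of Appendix~\ref{app:upper}. First, condition (a) and Jensen's inequality give
\begin{align}
m_{t+1}(s)\le u_{t+1}(s)\le\sum_ap_{t+1}(a|s)\ell_t(s,a)\le m_t(s)\le u_t(s).\label{eq:mono}
\end{align}
The third inequality holds because the difference of its two sides is $\KL(p_{t+1}(\cdot|s)\|p_t(\cdot|s))/\eta_t$.

Next, define
\[
\omega_t(s,a)=\big(p_t(a|s)/2-q(a|s)\big)_+ .
\]
For numbers $p>0$ and $q\ge0$, the quantity $q\log(q/p)-q+p$ is nonnegative. Applying this to $p/2$ shows that it is also at least $p/2-q\log2$. Summing over actions gives $\sum_a\omega_t(s,a)\le k_t(s)$. Our potential weights each part of the divergence $k_t(s)$ by a loss:
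\[
g_t(s)=m_t(s)\Big(k_t(s)-\sum_a\omega_t(s,a)\Big)+\sum_a\ell_t(s,a)\,\omega_t(s,a)\ \ge0.
\]

\begin{lemma}\label{lem:step}
Let $\Psi(z)=z+5z^2$ and $\eta=\eta_t$. If (a) holds and $\eta u_t(s)\le1/10$, then
\[
(k_{t+1}+10\eta g_{t+1})(s)-(k_t+10\eta g_t)(s)\le\sum_aq(a|s)\Psi\big(\eta\ell_t(s,a)\big)-\Psi\big(\eta u_t(s)\big).
\]
\end{lemma}

The right side telescopes along trajectories of $q$, which is why the horizon does not appear.

\begin{proof}[Proof of Lemma \ref{lem:core}]
Put $c=2B/n\le1/10$ and $\lambda=30B/n\le2/(3J)$, so that $(1+\lambda)^J\le2$. Phase $j$ consists of the times $jn\le t<(j+1)n$, for $0\le j<J$.

Let $S_0$ be the set of nonterminal states. For $1\le j\le J$, let
\[
L_j=\log C+4(J-j),\qquad S_j=\{s\in S_0:L(s)\le L_j\}.
\]
These sets decrease in $j$, they contain $\varnothing$, and $L_1\le B/3$. For a trajectory $s_0,s_1,\dots$ of $q$, let $\zeta_j$ be the first $h$ with $s_h\notin S_j$. Write
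\[
[f]_j(s)=\EE_q\Big[\sum_{h<\zeta_j}f(s_h)\,\Big|\,s_0=s\Big].
\]
For $f\ge0$, this is nonincreasing in $j$. We prove by induction on $j=0,\dots,J-1$ that for all $s\in S_j$,
\begin{align}
[k_{(j+1)n}]_j(s)+2^j\sum_{t\in\text{phase }j}m_t(s)\le b_j(s):=(1+\lambda)^{j+1}\Big(L(s)+8B\sum_{i=1}^je^{L(s)-L_i}\Big).\label{eq:ind}
\end{align}

\emph{Consequences of \eqref{eq:ind}.} For $s\in S_{j+1}$,
\begin{align}
b_j(s)\le2\Big(\frac B3+\frac{8B}{e^4-1}\Big)\le B.\label{eq:bB}
\end{align}
So, by \eqref{eq:mono}, the claim for phase $i-1$ and the claim for phase $0$ imply respectively
\begin{align}
u_t(s)\le c\,2^{-i}\quad(s\in S_i,\ t\ge in),\qquad\qquad u_t(s)\le c\,L(s)/B\quad(s\in S_0,\ t\ge n).\label{eq:lev}
\end{align}
The case $i=J$, $s=\varnothing$ is the statement of the lemma.

\emph{Telescoping within a phase.} Fix $j$, and let $\eta=2^j$ and $\Phi_t=[k_t+10\eta g_t]_j$. Suppose that $\eta u_t\le1/10$ on $S_j$ for some $t$ in phase $j$. The function $\Psi$ is increasing and convex on $[0,\infty)$, so (b) gives $\Psi(\eta\ell_t(s,a))\le\EE[\Psi(\eta u_t(s'))|s,a]$ when $q(a|s)>0$. Sum Lemma~\ref{lem:step} along the trajectory up to $\zeta_j$, and use $\Psi(\eta u_t)\ge\eta m_t$. For $s\in S_j$ this yields
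\begin{align}
\Phi_{t+1}(s)-\Phi_t(s)\le\EE_q\big[\Psi(\eta u_t(s_{\zeta_j}))\,\big|\,s_0=s\big]-\eta m_t(s).\label{eq:tel}
\end{align}

\emph{Phase $0$.} Under the first alternative in (d),
\[
k_{t+1}(s)-k_t(s)=\sum_aq(a|s)\ell_t(s,a)-m_t(s)\le\EE_q[m_t(s')|s]-m_t(s).
\]
Hence $[k_{t+1}]_0-[k_t]_0\le-m_t$. Summing over the phase and using (c) gives \eqref{eq:ind}. Under the second alternative, $u_t\le B/n\le1/10$ everywhere and $g_0\le(B/n)k_0$, so $\Phi_0\le(1+\lambda)L$. The state $s_{\zeta_0}$ is terminal, so summing \eqref{eq:tel} again gives \eqref{eq:ind}.

Now let $j\ge1$, and assume \eqref{eq:ind} for the earlier phases.

\emph{Step 1: the cost of doubling.} Let $t=jn$, $s\in S_j$ and $D=c2^{-j}$. By \eqref{eq:ind} and \eqref{eq:bB}, the sum of $m_i(s)$ over phase $j-1$ is at most $nD$. For an action with $\ell_t(s,a)>D$, condition (a) gives
\[
\frac{p_t(a|s)}{p_{t-n}(a|s)}=\exp\Big(-2^{j-1}\sum_{i\in\text{phase }j-1}\big(\ell_i(s,a)-m_i(s)\big)\Big)\le\rho:=e^{-n2^{j-1}(\ell_t(s,a)-D)}\le1.
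\]
Therefore $\omega_t(s,a)\le\rho\,\omega_{t-n}(s,a)$. Since $ze^{-z}\le1$, we get
\[
\big(\ell_t(s,a)-D\big)\,\omega_t(s,a)\le\frac{\omega_{t-n}(s,a)}{n2^{j-1}}.
\]
Also $m_t(s)\le D$ by \eqref{eq:lev}. It follows that $g_t(s)\le Dk_t(s)+k_{t-n}(s)/(n2^{j-1})$ on $S_j$. Both $[k_t]_j(s)$ and $[k_{t-n}]_j(s)$ are at most $b_{j-1}(s)$, by the induction hypothesis and, when $j=1$, by (c). Thus
\begin{align}
\Phi_{jn}(s)\le\Big(1+10c+\frac{20}n\Big)b_{j-1}(s)\le(1+\lambda)\,b_{j-1}(s).\label{eq:start}
\end{align}

\emph{Step 2: the cost of leaving $S_j$.} Let $t\ge jn$, let $s'\in S_0\setminus S_j$, and put $w=L(s')-L_j>0$. We claim that $2^ju_t(s')\le2c\,2^{w/4}$.

If $s'\in S_i\setminus S_{i+1}$ with $1\le i<j$, then $2^ju_t(s')\le c2^{j-i}$ by \eqref{eq:lev}, and $w>4(j-i-1)$. This gives the claim. If $s'\notin S_1$, put $w_1=L(s')-L_1=w-4(j-1)>0$. Since $B\ge12$, we have $L(s')/B\le1+w_1/B\le2^{w_1/4}$. The second part of \eqref{eq:lev} then gives the claim.

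Using $c\le1/10$, we conclude that
\[
\Psi\big(2^ju_t(s')\big)\le2c\,2^{w/4}+20c^2\,2^{w/2}\le4c\,e^{L(s')-L_j}.
\]
The final bound also holds at terminal states, where $u_t=0$. By (c), $e^{L(s_h)}$ is a supermartingale. So the expectation in \eqref{eq:tel} is at most $4c\,e^{L(s)-L_j}$.

\emph{Step 3: summation.} By \eqref{eq:lev}, inequality \eqref{eq:tel} applies throughout phase $j$. Sum it over the phase, and use \eqref{eq:start}, $g_{(j+1)n}\ge0$ and $4cn=8B$. The left side of \eqref{eq:ind} is then at most
\[
(1+\lambda)\,b_{j-1}(s)+8B\,e^{L(s)-L_j}\le b_j(s).\qedhere
\]
\end{proof}

\subsection{Proof of Lemmas \ref{lem:start}--\ref{lem:trap}}

We use the notation of Appendix~\ref{app:lower}. At a path node $s$, let $k_t(s)$ be minus the log-probability under $\pi_t$ of continuing along the path. The \emph{odds} of a decoy are its probability divided by the probability of continuing. Let
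\[
\Gamma_t(s)=\log\sum_a\pi_t(a|s)e^{\eta_t(v_t(sa)-v_t(s))}.
\]
This is the penalty $\log Z(s)$ of \eqref{eq:tok}. It is nonnegative because $\eta_t\ge1$. We first state three auxiliary lemmas.

\begin{lemma}\label{lem:facts}
Let $A_t$ belong to a chain, and let $A'_t$ belong to the chain obtained by prepending a block of nodes.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At the lowest new node, the odds at time $t$ of a decoy of cost $w$ equal its initial odds times $e^{A_t-w\Lambda_t}$.
\item With the outer sum over the new nodes, $A'_t=A_t+\sum_s\big(k_0(s)-k_t(s)+\sum_{i<t}\Gamma_i(s)\big)$.
\item Let $w\le1$. If $\pi_t$ outputs a decoy of cost at least $w$ with probability at least $1/2$ in the new chain, then $A'_i\ge w\Lambda_i/3$ for all $i\le\min\{t+1,M\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:plant}
Let a chain be $(z,E)$-slow with $E\ge12$, and let $E\le z\Lambda_{t^*}\le7E$. Consider a block of at most $E$ nodes whose decoys cost at most $z/21$. Prescribe their next-token distributions at time $t^*$, with full support and with $\sum_sk_{t^*}(s)\le E/3$. Then the block can be prepended so that it has these distributions at time $t^*$, at an added price of at most $1$.
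\end{lemma}

\begin{lemma}\label{lem:jensen}
Let $w\le1$ and $\eta_t\ge2$. If a node $s$ has decoys of costs $w$ and $2w$, each with probability at least $e^{-2}/3$ under $\pi_t(\cdot|s)$, then $\Gamma_t(s)\ge\min\{1,(w\eta_t)^2\}/(384e^3)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Above the leaf $y^*$, place one node with a decoy of cost $3z$ and initial odds $e^{K/2}$. Its price is $k_0\in[K/2,K/2+1]$. If the odds at time $t$ are at least $1$, Lemma~\ref{lem:facts}(iii) gives $A_t\ge z\Lambda_t$. Otherwise $k_t\le\log2$, and Lemma~\ref{lem:facts}(ii) gives $A_t\ge K/2-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:align}]
Suppose we prepend a node with one decoy of cost $w\le z$ and initial odds $e$. This adds at most $2$ to the price. By Lemma~\ref{lem:facts}(i) and slowness, the odds are at least $1$ whenever $w\Lambda_t\le E$.

If $z\Lambda_M\le7E$, do this with $w=z/7$. The gap is then at least $z/14$.

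Otherwise, either the chain is already aligned, or there is a time $t_1$ with $z\Lambda_{t_1-1}<E$ and $z\Lambda_{t_1}>6E$. In the latter case, prepend the node with $w=z$. By Lemma~\ref{lem:facts}(iii), $A'_t\ge z\Lambda_t/3$ for $t\le t_1$. Since $A'_t$ is nondecreasing, the new chain is $(z/3,E')$-slow with $E'=z\Lambda_{t_1}/3>E$. If $(z/3)\Lambda_M>7E'$, it is aligned, as witnessed by $t_1$. If not, the previous case applies to it and gives a gap of at least $z/42$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Let $w=z/42$, and let $W$ be the set of the $\nu$ times with $E\le z\Lambda_t\le7E$.

\emph{Choosing a window.} Alignment gives $\max W<M$ and $\sum_{t\in W}\eta_t\ge E/z$. The steps with $\eta_t<2$ contribute at most $2M\le E/(2z)$. So the set $W'=\{t\in W:\eta_t\ge2\}$ satisfies $\sum_{t\in W'}w\eta_t\ge E/84$.

On $W$, the quantity $w\Lambda_t$ ranges over an interval of length $E/7$. Split $W$ into at most $E$ windows of consecutive times, such that $w\Lambda_t$ varies by at most $1$ on each. Either some $t\in W'$ has $w\eta_t\ge1$, or we can use the Cauchy--Schwarz bound $\sum_{t\in W'}(w\eta_t)^2\ge E^2/(84^2\nu)$ with no term exceeding $1$. In both cases some window $U$ satisfies
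\[
\sum_{t\in U\cap W'}\min\{1,(w\eta_t)^2\}\ge84^{-2}\min\{1,E/\nu\}.
\]

\emph{The block.} Let $t^*=\min U$. By Lemma~\ref{lem:plant}, prepend $\lfloor E/4\rfloor$ nodes, each with decoys of costs $w$ and $2w$, and each uniform at time $t^*$. This is allowed because $(E/4)\log3\le E/3$.

From time $t^*$ to any $t\in U$, the unnormalized weight of each child is multiplied by at most $1$, and that of each decoy by at least $e^{-2}$. So every new decoy has conditional probability at least $e^{-2}/3$ throughout $U$. By Lemma~\ref{lem:jensen}, there is an absolute constant $\kappa\in(0,1)$ with
\[
\sum_s\sum_{t\in U}\Gamma_t(s)\ge\kappa\min\{E,E^2/\nu\}.
\]

\emph{Slowness.} Fix $t$. If $\sum_sk_t(s)\ge\log2$, then $\pi_t$ outputs a new decoy with probability at least $1/2$. Lemma~\ref{lem:facts}(iii) gives $A'_t\ge w\Lambda_t/3=z\Lambda_t/126$.

Otherwise we use Lemma~\ref{lem:facts}(ii). If $t>\max U$, then $A_t\ge E-1$, and so
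\[
A'_t\ge E-2+\kappa\min\{E,E^2/\nu\}.
\]
If $t\le\max U$, then $6w\Lambda_t\le E$, so $A_t\ge6w\Lambda_t-1$. Hence
\[
A'_t\ge\max\{0,\ 6w\Lambda_t-2\}\ge w\Lambda_t/3-1.
\]
In all cases the required bound holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
Let $w=z/42$, $N=M+1$ and $\xi=1/(4N)$, and pick $t^*$ with $E\le z\Lambda_{t^*}\le6E$. Prepend $N$ nodes, numbered $1,\dots,N$ from the bottom. Node $i$ has one decoy, of cost $w_i=w(2-i/N)$, and continues with probability $\xi$ at time $t^*$. Lemma~\ref{lem:plant} applies because $N\log(4N)\le E/3$ and $E\ge E^*\ge12$.

We claim that node $i$ continues with probability at most $\xi$ at all times from $t^*$ to $\min\{t^*+i-1,M\}$. This is clear for $i=1$. Whenever node $i-1$ continues with probability at most $\xi$, its value $v$ satisfies
\[
e^{v}\le e^{-w_{i-1}}+\xi(1-e^{-w_{i-1}})\le e^{-w_{i-1}}+\frac w{2N}\le e^{-w_i}.
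\]
Here we used $w_{i-1}\le2w$ and $e^{-2w}\ge1/2$. So the next step does not raise the probability that node $i$ continues, and the claim follows by induction.

At time $M$, the root therefore picks its decoy, of cost $w$, with probability at least $3/4$. The gap is at least $3w/4=z/56$.
\end{proof}

\section{Proof of Lemmas in Appendix \ref{app:lem}}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
We drop $s$ and $t$, write actions as subscripts, and mark time $t+1$ by a prime. Let $z_a=\eta(\ell_a-m)$. Then
\[
p'_a=p_ae^{-z_a},\qquad k'-k=\sum_aq_az_a,\qquad z_a\ge-\eta m\ge-1/10.
\]
In $g'$, the quantities $m'\le m$ and $\ell'_a\le\ell_a$ have nonnegative coefficients. So $g'\le mk'+\sum_a(\ell_a-m)\omega'_a$, while $g=mk+\sum_a(\ell_a-m)\omega_a$. Moreover $z_a(\omega'_a-\omega_a)\le0$. The left side of the lemma is therefore at most
\begin{align}
&(1+10\eta m)\sum_aq_az_a-10\sum_a|z_a|\,|\omega'_a-\omega_a|\notag\\
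&\qquad=\sum_aq_a\Psi(\eta\ell_a)-\Psi(\eta m)-\sum_a\Big(5q_az_a^2+10|z_a|\,|\omega'_a-\omega_a|\Big),\label{eq:exp}
\end{align}
where we expanded the quadratic $\Psi$ around $\eta m$.

Let $\varphi(z)=e^{-z}-1+z$. We claim that, for each $a$,
\[
5q_az_a^2+10|z_a|\,|\omega'_a-\omega_a|\ge2p_a\varphi(z_a).
\]
There are three cases.
\begin{itemize}[leftmargin=*]
\item Suppose $q_a\ge p_a/4$. Since $\varphi(z)\le5z^2/8$ for $z\ge-1/10$, the first term suffices.
\item Suppose $q_a<p_a/4$ and $z_a\le\log2$. Then both $p_a/2$ and $p'_a/2$ exceed $q_a$, so the second term equals $5p_az_a(1-e^{-z_a})$. This suffices, because $z(1-e^{-z})-\varphi(z)=1-(1+z)e^{-z}\ge0$.
\item Suppose $q_a<p_a/4$ and $z_a>\log2$. Then $\omega_a=p_a/2-q_a$ and $\omega'_a\le p_a/4-q_a$, so the second term is at least $5p_az_a/2$. This suffices, because $\varphi(z)\le z$ for $z\ge0$.
\end{itemize}
Since $\sum_ap_ae^{-z_a}=1$, we have $\sum_ap_a\varphi(z_a)=\sum_ap_az_a=\eta(u-m)$. So \eqref{eq:exp} is at most
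\[
\sum_aq_a\Psi(\eta\ell_a)-\Psi(\eta m)-2\eta(u-m).
\]
Finally, $\Psi(\eta u)-\Psi(\eta m)\le(1+10\eta u)\,\eta(u-m)\le2\eta(u-m)$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:facts}}

\begin{proof}
Part (i) follows by multiplying the updates. For (ii), let $s'$ be the child of $s$ on the path. The update gives
\[
k_{i+1}(s)-k_i(s)=\eta_i\big(v_i(s)-v_i(s')\big)+\Gamma_i(s).
\]
Sum this over $i<t$ and over the new nodes. For (iii), the value of the root satisfies
\[
-v_t\ge-\log\frac{1+e^{-w}}2\ge\frac w3 .
\]
The last step holds because the middle expression is concave in $w$, vanishes at $0$ and exceeds $1/3$ at $1$. Values are nondecreasing in time by Theorem~\ref{thm:dyn}, so $-v_i\ge w/3$ for all $i\le t$. This gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:plant}}

\begin{proof}
Add the nodes from the bottom up. By Lemma~\ref{lem:facts}(i), the prescribed distribution at a node $s$ determines positive initial odds for its decoys. Let $\Sigma$ be the sum of $k_{t^*}$ over the new nodes below $s$. By slowness and Lemma~\ref{lem:facts}(ii), the chain below $s$ has $A_{t^*}\ge E-1-\Sigma$.

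The total odds of the decoys of $s$ at time $t^*$ are at most $e^{k_{t^*}(s)}$. Every cost $w$ satisfies $w\Lambda_{t^*}\le E/3$. So the total initial odds at $s$ are at most
\[
\exp\big(k_{t^*}(s)+E/3-(E-1-\Sigma)\big)\le e^{1-E/3}.
\]
The added price is therefore at most $Ee^{1-E/3}$, which is at most $1$ for $E\ge12$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:jensen}}

\begin{proof}
Write $\eta=\eta_t$ and $X_a=e^{v_t(sa)-v_t(s)}$, which has mean $1$ under $\pi_t(\cdot|s)$. Then
\[
e^{\Gamma_t(s)}=1+\sum_a\pi_t(a|s)f(X_a),\qquad f(X)=X^\eta-1-\eta(X-1)\ge0.
\]
The values of $\log X_a$ at the two decoys differ by $w$. So one of them has $|X_a-1|\ge1-e^{-w/2}\ge w/4$.

Let $d=\min\{w/4,1/\eta\}$. On $[1-d,1+d]$ we have
\[
f''\ge\eta(\eta-1)(1-1/\eta)^{\eta-2}\ge\eta^2/(2e).
\]
Since $f$ is convex and $f(1)=f'(1)=0$, this decoy satisfies
\[
f(X_a)\ge\frac{\eta^2d^2}{4e}\ge\frac{\min\{1,(w\eta)^2\}}{64e}.
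\]
Multiply by its probability, and use $\log(1+z)\ge z/2$ for $z\in[0,1]$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2021)]{agarwal2021} A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Barua and Khodadadian(2026a)]{barua2026a} A. Barua and S. Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.
\bibitem[Barua and Khodadadian(2026b)]{barua2026b} A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
\bibitem[Bradley and Terry(1952)]{bradley1952} R. Bradley and M. Terry. Rank analysis of incomplete block designs: I. \emph{Biometrika}, 1952.
\bibitem[Christiano et al.(2017)]{christiano2017} P. Christiano et al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
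\bibitem[Dong et al.(2023)]{dong2023} H. Dong et al. RAFT: Reward ranked finetuning for generative foundation model alignment. \emph{TMLR}, 2023.
\bibitem[Frans et al.(2025)]{frans2025} K. Frans, S. Park, P. Abbeel and S. Levine. Diffusion guidance is a controllable policy improvement operator. arXiv:2505.23458, 2025.
\bibitem[He et al.(2024)]{he2024} J. He, H. Yuan and Q. Gu. Accelerated preference optimization for large language model alignment. arXiv:2410.06293, 2024.
\bibitem[Johnson et al.(2023)]{johnson2023} E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. \emph{NeurIPS}, 2023.
\bibitem[Kakade(2001)]{kakade2001} S. Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem[Kim et al.(2026)]{kim2026} J. Kim, J. Yun, J. Lee and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
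\bibitem[Liu et al.(2024)]{liu2024} T. Liu et al. Decoding-time realignment of language models. \emph{ICML}, 2024.
\bibitem[Mousavi-Hosseini and Erdogdu(2026)]{mousavi2026} A. Mousavi-Hosseini and M. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
\bibitem[Nanda and Chen(2026)]{nanda2026} P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.
\bibitem[Ouyang et al.(2022)]{ouyang2022} L. Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem[Rafailov et al.(2023)]{rafailov2023} R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem[Rafailov et al.(2024)]{rafailov2024} R. Rafailov, J. Hejna, R. Park and C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. \emph{COLM}, 2024.
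\bibitem[Suk and Duan(2025)]{suk2025} J. Suk and Y. Duan. On the optimization dynamics of RLVR: Gradient gap and step size thresholds. arXiv:2510.08539, 2025.
\bibitem[Wang et al.(2026a)]{wang2026momentum} K. Wang, Z. Shan, L. Wang, Y. Ye and H. Zhong. When does momentum help in reinforcement learning with verifiable rewards? arXiv:2610.20413, 2026.
\bibitem[Wang et al.(2026b)]{wang2026linear} T. Wang et al. Linear dynamics in the RLVR training of large language models. arXiv:2601.04537, 2026.
\bibitem[Wei et al.(2026)]{wei2026} Z. Wei et al. You only need minimal RLVR training: Extrapolating LLMs via rank-1 trajectories. arXiv:2605.21468, 2026.
\bibitem[Xiao(2022)]{xiao2022} L. Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 2022.
\bibitem[Xu et al.(2023)]{xu2023} J. Xu, A. Lee, S. Sukhbaatar and J. Weston. Some things are more CRINGE than others: Iterative preference optimization with the pairwise cringe loss. arXiv:2312.16682, 2023.
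\bibitem[Zheng et al.(2024)]{zheng2024} C. Zheng, Z. Wang, H. Ji, M. Huang and N. Peng. Weak-to-strong extrapolation expedites alignment. arXiv:2404.16792, 2024.
\end{thebibliography}

\end{document}
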